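\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\one{{\mathbf{1}}}
\def\eps{{\varepsilon}}
\DeclareMathOperator{\RGA}{RGA}
\DeclareMathOperator{\IRGA}{IRGA}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On a Short Proof that the Inverse Relative Gain Array\\ of a Real Positive-Definite Matrix\\ is Nonnegative up to Dimension Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short elementary proof that the inverse of the relative gain array (RGA) of a real symmetric positive-definite $n\times n$ matrix is doubly-stochastic for $n\leq 6$. Uhlmann and Wang obtained this for $n\leq 4$ from a computer-generated sum of squares, and later for $n\leq 6$ by combining a trace inequality with a continuation argument and a bordering construction. We keep their trace inequality, which we reprove by expanding a determinant, and we replace both continuation and bordering with a single step: adding a constant to one column of the inverse RGA. The same argument shows that for $n\geq 7$ a column has at most $n-6$ negative entries, and an example shows that this bound is attained.\\
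~\\
{\bf Keywords}: Doubly-Stochastic Matrices, Hadamard Product, Positive-Definite Matrices, Relative Gain Array, Trace Inequalities.
\end{abstract}

\section{Introduction}

When a matrix inequality is true only in low dimensions, it is natural to attack it by writing out the entries and certifying the resulting polynomial. Such a certificate can be hard to check, and it seldom indicates why the inequality eventually fails. An example from control theory is the inverse relative gain array $(G\circ G^{-1})^{-1}$ of a real symmetric positive-definite (PD) $n\times n$ matrix $G$, where $\circ$ is the elementwise product. The main theorem of Uhlmann and Wang in\,\cite{uw19} is that this matrix is nonnegative, and hence doubly-stochastic, for $n\leq 4$. They have recently extended the range to $n\leq 6$, which is best possible\,\cite{uw26}.

Our goal is a proof for all $n\leq 6$ that can be checked by hand in a few minutes. The next section reviews the existing proofs and identifies what we take from them. Sections~\ref{sec:irga}--\ref{sec:six} then give the complete argument, which treats $n$ as arbitrary and shows that a negative entry forces $n-4>2$. As a byproduct, Section~\ref{sec:seven} determines the largest number of negative entries that a column can have in higher dimensions.

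\section{Background}

The RGA was introduced by Bristol\,\cite{bristol} to measure interaction between control loops, and its matrix theory was developed by Johnson and Shapiro\,\cite{js}. Nonnegativity of its inverse for PD matrices with $n\leq 6$ was conjectured in\,\cite{uw19}, where a counterexample is given for $n=7$. That paper settles $n\leq 4$ by expressing a polynomial with 116 terms in six variables as a weighted sum of 25 squares. A hand calculation for $n=3$, with applications to majorization, appears in\,\cite{u23}.

The conjecture is proved twice in\,\cite{uw26}. One proof rests on an explicit ten-square identity in six parameters. The other, which is the closest earlier work to ours, takes a column $x$ of the inverse RGA and shows that the symmetric part of $G\Diag(x)$ is PD when $G$ is irreducible and $n\leq 5$. It does so by continuation. A spanning tree is used to join $G$ to a reference matrix along a path of irreducible matrices, the claim is verified for the reference matrix, and a trace inequality excludes a first failure along the path. The claim is false for $n=6$, so that dimension is reached through separate identities for bordered matrices.

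From that proof we borrow the idea of examining this symmetric part, the trace inequality, the evaluation of the trace as a sum of ratios, and an observation about vanishing rows\,\cite[Lemmas 3.1, 3.3 and 3.4]{uw26}. Everything we use from these is proved below. Our contribution is to leave $G$ fixed and add a constant to $x$ until the symmetric part just becomes semidefinite, much as one does in proving a maximum principle. This removes the need for irreducibility, a path and a reference matrix. It also turns a negative entry of $x$ into a ratio greater than one in the trace, which gains the sixth dimension without bordering.

\section{The IRGA and its Basic Properties}\label{sec:irga}

As in the proofs of\,\cite{uw19,uw26}, all matrices are real and PD includes symmetric. We write $e_i$ for the $i$th coordinate vector, $\one$ for the all-ones vector, and $\Diag(v)$ for the diagonal matrix with diagonal $v$. Whenever the inverses exist, let
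\[
   \RGA(G) ~\doteq~ G\circ G^{-T}, \qquad \IRGA(G) ~\doteq~ \RGA(G)^{-1}.
\]
For permutation matrices $P$ and $Q$ we have $(PGQ)^{-T}=PG^{-T}Q$, so $\RGA(PGQ)=P\,\RGA(G)\,Q$ and
\begin{equation}\label{perm}
   \IRGA(PGQ) ~=~ Q^T\,\IRGA(G)\,P^T.
\end{equation}

Now let $G$ be PD and put $M=\RGA(G)$, which is symmetric. For $v\in\R^n$ and $V=\Diag(v)$,
\begin{equation}\label{diag}
   (Mv)_k ~=~ \sum_l G_{kl}\,v_l\,(G^{-1})_{lk} ~=~ (GVG^{-1})_{kk}.
\end{equation}
In particular $M\one=\one$. Taking $Y=G^{1/2}VG^{-1/2}$ we also recover a classical inequality of Fiedler\,\cite{fiedler61,fiedler64}:
\[
   v^TMv ~=~ \tr(GVG^{-1}V) ~=~ \tr(YY^T) ~\geq~ \tr(Y^2) ~=~ v^Tv,
\]
where the two sides of the inequality differ by $\sum_{k<l}(Y_{kl}-Y_{lk})^2$. Thus every eigenvalue of $M$ is at least $1$. Consequently, for every $n$, {\em the matrix $\IRGA(G)=M^{-1}$ is PD, has unit row and column sums, and has its diagonal entries in $(0,1]$.}

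\section{Bounding a trace}

Let $A=S+K$ be an invertible $n\times n$ matrix, where $S$ is symmetric, positive-semidefinite and singular, and $K$ is skew-symmetric. An orthogonal similarity changes neither these assumptions nor $\tr(A^TA^{-1})$, so in bounding this trace we may take $S=\Diag(s_1,\ldots,s_n)$ with all $s_k\geq 0$. Linearity of the determinant in each column gives the standard expansion
\[
   p(t) ~\doteq~ \det(S+tK) ~= \sum_{\alpha\subseteq\{1,\ldots,n\}} t^{|\alpha|}\,\det K[\alpha]\,\prod_{k\notin\alpha}s_k,
\]
where $K[\alpha]$ is the principal submatrix indexed by $\alpha$. A real skew-symmetric matrix has nonnegative determinant, since its nonzero eigenvalues come in conjugate imaginary pairs. Hence all coefficients of $p$ are nonnegative. The constant term vanishes because $S$ is singular, and the linear term vanishes because $K$ has zero diagonal. Therefore $p'(1)\geq 2p(1)$, and $p(1)=\det A$ is positive because it is nonzero. Jacobi's formula for the derivative of a determinant now yields
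\[
   \tr(KA^{-1}) ~=~ \frac{p'(1)}{p(1)} ~\geq~ 2.
\]
Since $A^T=A-2K$, we have proved the following inequality, which Uhlmann and Wang derived from the location and multiplicities of the eigenvalues of $A^{-1}A^T$:

\begin{lemma}[\cite{uw26}]\label{lem:trace}
If $A$ is a real invertible $n\times n$ matrix whose symmetric part $\frac12(A+A^T)$ is positive-semidefinite and singular, then $\tr(A^TA^{-1})\leq n-4$.
\end{lemma}

\section{The $n\leq 6$ case}\label{sec:six}

Let $G$ be an $n\times n$ PD matrix, and suppose that a column $x=M^{-1}e_i$ of $\IRGA(G)$ has an entry $x_j<0$. By Section~\ref{sec:irga} we have $0<x_i\leq 1$, so $j\neq i$. We will show that $n>6$.

With $X=\Diag(x)$, the symmetric matrix $\frac12(XG+GX)$ has the negative diagonal entry $x_jG_{jj}$. Because $G$ is PD, there is a least $\lambda$ for which
\[
   S ~=~ \tfrac12(XG+GX)+\lambda G
\]
is positive-semidefinite. This $\lambda$ is positive, and by minimality $S$ is singular. Put $d=x+\lambda\one$ and $D=\Diag(d)$. Then $S$ is the symmetric part of $DG$, and $M\one=\one$ gives
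\begin{equation}\label{shift}
   Md ~=~ e_i+\lambda\one .
\end{equation}

Every $d_k$ is positive. Indeed, $S_{kl}=\frac12(d_k+d_l)G_{kl}$, so $S_{kk}\geq 0$ gives $d_k\geq 0$. If $d_k=0$ then $S_{kk}=0$, and the entire $k$th row of the semidefinite matrix $S$ vanishes. This says that $G_{kl}d_l=0$ for all $l$, so $(Md)_k=0$ by (\ref{diag}), contrary to (\ref{shift}).

Lemma~\ref{lem:trace} therefore applies to $A=DG$. Together with (\ref{diag}) and (\ref{shift}) it gives
\begin{equation}\label{key}
   n-4 ~\geq~ \tr(GDG^{-1}D^{-1}) ~=~ \sum_{k=1}^n\frac{(Md)_k}{d_k}
   ~\geq~ \frac{1+\lambda}{x_i+\lambda}+\frac{\lambda}{x_j+\lambda} ~>~ 2 .
\end{equation}
Here all terms of the sum are positive and we have kept only the $i$th and the $j$th. The former is at least $1$ because $x_i\leq 1$, and the latter exceeds $1$ because $x_j<0$. Hence $n>6$.

Combining this with Section~\ref{sec:irga}, and using (\ref{perm}) for permuted matrices, completes the proof of the main result:

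\begin{theorem}\label{thm:main}
Let $G$ be a real $n\times n$ matrix that can be made symmetric positive-definite by permuting its rows and columns. Then the same is true of $\IRGA(G)$, and each of its rows and columns sums to one. If $n\leq 6$, then $\IRGA(G)$ is also nonnegative and therefore doubly-stochastic.
\end{theorem}

In particular, for $n\leq 6$ the IRGA is doubly-nonnegative (PD and nonnegative) up to the permutations in (\ref{perm}). Restricting the last assertion to $n\leq 4$ gives the main theorem of\,\cite{uw19}.

\begin{remark}
The strict positivity established in\,\cite{uw26} follows in the same way. Let $G$ be PD with $n\leq 6$, suppose that $x_j=0$, and define $\lambda$ as above. Then $S_{jj}\geq 0$ gives $\lambda\geq 0$. If $\lambda>0$, the sum in (\ref{key}) has two terms that are at least $1$ and $n-2$ other positive terms, so it cannot be at most $n-4$. Thus $\lambda=0$ and $d=x$, and the vanishing-row argument gives $G_{kl}=0$ whenever $x_k=0\neq x_l$. Since $x_j=0\neq x_i$, the matrix $G$ is reducible. Hence an irreducible PD matrix with $n\leq 6$ has a strictly positive IRGA.
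\end{remark}

\section{The $n\geq 7$ case}\label{sec:seven}

The proof of Theorem~\ref{thm:main} is finished, but (\ref{key}) remains informative in higher dimensions. If the column $x$ has $r\geq 1$ negative entries, each of them contributes a term greater than $1$ to the sum. Thus $n-4>1+r$, i.e., $r\leq n-6$.

To attain this bound we extend the $7\times 7$ example in\,\cite[Example 3.9]{uw26}. Let $m=n-5\geq 2$, choose $\eps$ with $0<m\eps^2<1/6$, and put $\rho=1/(1-2m\eps^2)$. Writing $J$ for an all-ones block of the appropriate size, take
\[
   G ~=~ \left[\begin{array}{cc} I_5 & \eps J\\ \eps J & I_m+3\eps^2J \end{array}\right].
\]
The Schur complement of $I_5$ is $I_m-2\eps^2J$, which is PD, so $G$ is PD. The lower right block of $G^{-1}$ is $I_m+2\eps^2\rho J$, and its off-diagonal blocks are $-\eps\rho J$. It follows that $M$ has off-diagonal blocks $-\eps^2\rho J$, and that its lower right block has constant diagonal and off-diagonal entries $6\eps^4\rho$. Its upper left block is diagonal, and so equals $(1+m\eps^2\rho)I_5$ because $M\one=\one$. The Schur complement of this block in $M$ therefore has the form $aI_m+bJ$, where
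\[
   b ~=~ 6\eps^4\rho-\frac{5\eps^4\rho^2}{1+m\eps^2\rho}
     ~=~ \eps^4\rho\left(6-\frac{5}{1-m\eps^2}\right) ~>~ 0,
\]
and where $a>0$ because $M$ is PD and $m\geq 2$. The lower right block of $M^{-1}$ is $(aI_m+bJ)^{-1}$, whose off-diagonal entries all equal $-b/(a(a+mb))<0$. Each of its columns has $m-1=n-6$ of them, which proves:

\begin{theorem}
If $G$ is a real symmetric positive-definite $n\times n$ matrix with $n\geq 7$, then each column of $\IRGA(G)$ has at most $n-6$ negative entries. For every $n\geq 7$ there is such a $G$ for which the bound is attained.
\end{theorem}

\section{Discussion}

The threshold $n=6$ was first located by a search for counterexamples\,\cite{uw19}. In the proof given here it can be read from (\ref{key}) as $4+2$. The $4$ comes from the zero of order at least two that $\det(S+tK)$ has at the origin. The $2$ counts two entries of a column, the diagonal one and the one assumed to be negative. The hypothesis on $n$ is used only to contradict this last inequality, so the case $n=6$, whose polynomial formulation in\,\cite{uw19} has 676{,}505 terms, takes no more work than the case $n=4$.

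\end{document}
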